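# A Moment Problem for the Minimax Rate of Omnibus Goodness-of-fit Tests, with Applications to Regression Models

Claude

*Autonomous unpublished manuscript*

**Key-words:** Conditional distribution function, Curse of dimensionality, Goodness-of-fit test, Information matrix test, Minimax rate, Moment problem.

## Abstract

We study how much a test gains by examining the whole conditional distribution when only the structural part of a regression model is wrong. The response has density $f_{\eta(x)}$ in a smooth identifiable family with nonsingular information, the map $\eta$ is $s$-Hölder on $[0,1]^d$, and the design density is bounded above and below.

First, for the hypothesis that $\eta$ equals a given constant, we show that in every such family the minimax separation rate is the value of an explicit moment problem. This holds up to constants, except for a discrete set of $s$ where a factor $(\log n)^{1/4}$ is left open. The rate need be neither the classical $n^{-2s/(4s+d)}$ nor dimension-free. For every rational $\gamma\in(0,1)$, there is a family whose exponent for small $s$ is $2s/(4s+\gamma d)$.

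Then we treat $\sqrt n$-estimable parametric null models that contain the constants, with $s<d/4$. If the density satisfies no degenerate elliptic equation in its parameter at any null value, the rate is $n^{-1/4}$ and we find the exact limiting minimax power. If it satisfies one throughout a neighborhood of some null value, the rate is classical. Tests that are valid whatever the shape of the distribution never beat the classical rate.

## 1. Introduction

A parametric regression model usually makes two kinds of statements about the conditional distribution function (*cdf*) of a response $Y$ given $X\in\mathbb R^d$. One concerns its shape, which is taken from a family of densities $\{f_\eta\}$. The other is structural and says how the parameter varies with $X$. Together they read

$$Y\mid X=x\ \sim\ f_{\eta(x)},\qquad H_0:\ \eta(\cdot)\in\mathcal M. \tag{1.1}$$

The model $Y=g(X)+\sigma(X)\varepsilon$ with a specified error law is the case $\eta=(g,\sigma)$. Generalized linear models are other examples.

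Ducharme and Ferrigno (2012) proposed an omnibus test that compares a local polynomial estimator of the conditional *cdf* with the model. In their simulations it often did better than the directional tests of Alcalá *et al.* (1999) and Van Keilegom *et al.* (2008), even when only the structural part was wrong. This raises the question addressed here. How small a structural departure can be detected by a test that uses the whole conditional distribution, and how does the answer depend on the family?

For departures of smoothness $s$, the classical separation rate is $n^{-2s/(4s+d)}$ (Ingster and Suslina, 2003). Guerre and Lavergne (2002) obtained it for regression functions when $s\ge d/4$, and gave the lower bound $n^{-1/4}$ when $s<d/4$. With normal errors of known variance, a sum of squares attains $n^{-1/4}$ (Baraud, 2002; Green *et al.*, 2021). An unknown variance can absorb a rough departure. This fact underlies the lower bounds for variance estimation of Shen *et al.* (2020) and Aronow and Lopatto (2026). We know of no result giving the rate for a general family when $s<d/4$, a range that includes Lipschitz departures as soon as $d\ge5$.

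In this range a departure can oscillate between design points, so that it acts as a random effect $Z$ added to the null parameter $\eta_0$. It then leaves two traces. It turns the law of each response into a mixture, and it correlates responses whose covariates are very close. Our main result is that these two traces determine the rate. For a constant null $\eta_0$, and up to a possible logarithmic factor at exceptional $s$, the squared rate is

$$\omega_n^2=\sup\Big\{\mathbb E|Z|^2:\ \ \|\mathbb Ef_{\eta_0+Z}-f_{\eta_0}\|_1\le n^{-1/2},\ \ \mathbb E|Z|^{2+d/(2s)}\le n^{-1}\Big\}. \tag{1.2}$$

The two rates quoted above are the extreme values of (1.2), and infinitely many others lie between them.

Several ingredients have precedents. The second-order statistic of Section 4 is a form of the information matrix test of White (1982), which Cox (1983) and Chesher (1984) connected with overdispersion and random parameters. Linear relations among derivatives of a density govern estimation rates in finite mixtures (Chen, 1995; Ho and Nguyen, 2016). Moment duality is an established minimax tool (Lepski *et al.*, 1999). Matching the law of single observations and then accounting for close pairs is the strategy of the variance papers cited above. The main new difficulty is that a solution of (1.2) may have atoms of very different sizes whose effects cancel delicately. A smooth function must pass through intermediate values without spoiling this cancellation.

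Section 2 gives the framework. Section 3 treats a fully specified null hypothesis. Section 4 allows unknown parameters, gives the asymptotic minimax power and makes the comparison with directional tests. Section 5 applies the results to standard models. All proofs are in Section 6.

## 2. The framework and the test statistic

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $X_i\in\mathcal S=[0,1]^d$ and $Y_i$ in a Euclidean space. The $f_\eta$ are densities with respect to a $\sigma$-finite measure $\nu$, indexed by an open set $\mathcal E\subset\mathbb R^k$, and $F_\eta$ is the corresponding *cdf*. Derivatives of $f_\eta$ are taken with respect to $\eta$. Two assumptions are in force throughout.

*Assumption X:* $X$ has a density $f_X$ that is bounded and bounded away from zero on $\mathcal S$.

*Assumption F:* For each integer $m\ge1$, the map $\eta\mapsto f_\eta^{1/m}$ is infinitely differentiable from $\mathcal E$ into $L^m(\nu)$. The family is identifiable and its Fisher information is nonsingular.

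*Assumption F* holds for minimal exponential families on the interior of their natural parameter space. It also holds for the normal, Student, logistic and extreme value location-scale families.

Fix a compact set $\mathcal C\subset\mathcal E$ and numbers $s,L>0$. Put

$$\ell=\lceil s\rceil-1,\qquad p=2+\frac d{2s},$$

so that the classical rate is $n^{-1/p}$, and $s<d/4$ means $p>4$. Let $\Sigma$ be the set of maps $\eta:\mathcal S\to\mathcal C$ whose derivatives of orders $1,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.

Departures are measured by $\|a\|^2=\mathbb E|a(X)|^2$. Let $w$ be a probability measure with a positive Lebesgue density on the space of $Y$. The map $\eta\mapsto F_\eta\in L^2(w)$ is smooth and injective, with injective derivative. Hence

$$\|F_\eta-F_{\eta'}\|_{L^2(w)}\asymp|\eta-\eta'|\quad\text{on }\mathcal C, \tag{2.1}$$

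and our distance is equivalent to an integrated Cramér-von Mises distance between conditional *cdfs*.

For $\mathcal M\subset\Sigma$ and a fixed $\alpha\in(0,1)$, the minimax power is

$$\beta_n(\rho)=\sup_\phi\ \inf\big\{\mathbb E_\eta\phi:\ \eta\in\Sigma,\ \operatorname{dist}(\eta,\mathcal M)\ge\rho\big\},$$

where $\phi$ runs over tests of level $\alpha$ on $\mathcal M$. We call $\rho_n$ a *lower rate* if $\lim_{t\to0}\limsup_n\beta_n(t\rho_n)=\alpha$, and an *upper rate* if $\lim_{t\to\infty}\liminf_n\beta_n(t\rho_n)=1$. It is the *minimax rate* if it is both.

For dyadic $h$, let $\Pi_h$ be the orthogonal projection of $L^2(\mathcal S)$ on the functions that are polynomials of degree at most $\ell$ on each dyadic cube of side $h$. We identify an operator with its kernel. Given a nonnegative combination $\Pi$ of these projections and a candidate $\eta^\circ\in\Sigma$, set

$$T(\Pi)=\frac1{n(n-1)}\sum_{i\ne j}\Pi(X_i,X_j)\int I_iI_j\,dw,\qquad I_i(y)=\mathbb I\{Y_i\le y\}-F_{\eta^\circ(X_i)}(y). \tag{2.2}$$

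With $\Pi=\Pi_h$, this is a projection version of the Ducharme-Ferrigno statistic with its diagonal removed. Our tests combine (2.2) with one sample mean.

## 3. The minimax rate for a fully specified null hypothesis

In this section $\mathcal M$ consists of one constant $\eta_0$ interior to $\mathcal C$. A fully specified continuous *cdf* $F_0(y\mid x)$ of a real response leads to this case when $Y$ is replaced by $F_0(Y\mid X)$ and the $f_\eta$ describe departures from uniformity.

Define $\omega_n=\omega_n(\eta_0)$ by (1.2), where $Z$ runs over the random vectors with $\eta_0+Z\in\mathcal C$. Our main result is proved in Subsections 6.2 and 6.3.

**Theorem 3.1:** *Under Assumptions X and F, the following hold for all $s>0$ and $d\ge1$.*

*a) $\omega_n$ is a lower rate and $(\log n)^{1/4}\omega_n$ is an upper rate.*

*b) $\omega_n$ is the minimax rate whenever $s\notin\mathcal D$. Here $\mathcal D$ is a set of rationals that depends only on $k$ and $d$ and has no accumulation point in $(0,\infty)$.*

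*c) $\omega_n\asymp n^{-e}$ for some $e$ in the field $\mathbb Q(s)$. This exponent depends on the family only through the linear relations among the derivatives of $f_\eta$ at $\eta_0$ of order at most $\lceil2p\rceil$.*

We do not know whether the logarithm is ever needed. The test is read from the dual of (1.2), which supplies both the function to be averaged and the weight of each bandwidth in (2.2).

To evaluate $\omega_n$, define

$$J(\eta)=\min_{V,\,b}\int\frac{\big(\tfrac12\operatorname{tr}(V\nabla^2f_\eta)+b\cdot\nabla f_\eta\big)^2}{f_\eta}\,d\nu, \tag{3.1}$$

where $b\in\mathbb R^k$ and $V$ is positive semidefinite with trace one. Call $\eta$ *harmonic* if $J(\eta)=0$, that is, if the density satisfies a possibly degenerate elliptic equation at $\eta$. The harmonic points form a closed subset $\mathcal H$ of $\mathcal E$.

**Theorem 3.2:** *Under Assumption F, there is $c>0$ such that*

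$$c\min(n^{-1/4},n^{-1/p})\le\omega_n\le n^{-1/p}.$$

*The left side gives the order of $\omega_n$ if $\eta_0\notin\mathcal H$. The right side does if $\eta_0$ is interior to $\mathcal H$.*

Other rates occur on the boundary of $\mathcal H$. Take integers $1\le i<j$ and $\eta=(u,v)$ near $0$. Let $Y$ take five values, the first four with probabilities

$$\tfrac15+u,\qquad\tfrac15+v,\qquad\tfrac15+u^2-v^2,\qquad\tfrac15+u^{2i+2}-v^{2j+2}. \tag{3.2}$$

**Theorem 3.3:** *For family (3.2), with $\eta_0=0$ and $\gamma=i/j$, we have $\omega_n\asymp n^{-e}$, where*

$$e=\min\left\{\frac{2s}{4s+\gamma d},\ \max\left(\frac1{4i+4},\ \frac{2s}{4s+d}\right)\right\}.$$

For example, let $i=1$ and $j=2$. The exponent is classical for $s\ge d/12$ and equals $1/8$ for $d/24\le s\le d/12$. For smaller $s$ it is the classical exponent of dimension $d/2$. In general, knowledge of the family can remove any rational fraction of the dimension.

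## 4. Unknown parameters and asymptotic power

We now allow the null value of $\eta$ to depend on $x$ and on unknown parameters.

*Assumption M:* $\mathcal M=\{\eta_\theta:\theta\in\Theta\}\subset\Sigma$, where $\Theta$ is a compact subset of a Euclidean space and $\theta\mapsto\eta_\theta$ is Lipschitz for $\|\cdot\|$. The set $\mathcal R$ of all values $\eta_\theta(x)$ is a compact subset of the interior of $\mathcal C$. Every constant map into $\mathcal R$ belongs to $\mathcal M$.

*Assumption E:* Some estimator $\hat\theta\in\Theta$ satisfies $\|\eta_{\hat\theta}-\eta_\theta\|=O_P(n^{-1/2})$ under $H_0$, uniformly in $\theta$.

Write $\Phi$ for the standard normal *cdf* and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Theorem 4.1:** *Suppose Assumptions X, F, M and E.*

*a) $n^{-1/p}$ is an upper rate, and $\omega_n(\eta_0)$ is a lower rate for every $\eta_0\in\mathcal R$. In particular, the minimax rate is $n^{-2s/(4s+d)}$ if $s\ge d/4$ or if $\mathcal R$ meets the interior of $\mathcal H$.*

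*b) Suppose $s<d/4$ and $\mathcal R\cap\mathcal H=\emptyset$, and put $J_*=\min_{\mathcal R}J$. Then, for every $t>0$,*

$$\beta_n(tn^{-1/4})\longrightarrow\Phi\big(t^2\sqrt{J_*}-z_{1-\alpha}\big). \tag{4.1}$$

*This limit is approached arbitrarily closely by tests that do not use $s$, $L$, $t$ or $f_X$, and that are consistent against every fixed conditional cdf outside the model.*

When $s<d/4$ and a composite null meets $\mathcal H$ only on its boundary, we have only the two bounds of part *a*).

Now consider a directional test of the structural part that is valid whatever the shape of the distribution. Since the model contains the constants, such a test must keep its level when $Y$ is independent of $X$. Accordingly, call a sequence of tests *shape-free* if it has asymptotic level $\alpha$ uniformly over the following laws: $Y$ is independent of $X$, and its density is a mixture of the $f_\eta$ over a fixed neighborhood of some $\eta_0\in\mathcal R$.

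**Theorem 4.2:** *Under Assumptions X, F and M, every shape-free sequence $\phi_n$ satisfies*

$$\lim_{t\to0}\limsup_n\ \inf\big\{\mathbb E_\eta\phi_n:\ \eta\in\Sigma,\ \operatorname{dist}(\eta,\mathcal M)\ge tn^{-1/p}\big\}\le\alpha.$$

In the setting of Theorem 4.1 *b*), an omnibus test therefore detects structural departures of size $\rho$ with of order $\rho^{-4}$ observations. A shape-free test needs at least of order $\rho^{-2-d/(2s)}$.

## 5. Applications to regression models

In the most common families, $\mathcal H$ is either empty or the whole parameter space, so Theorem 4.1 covers every case.

**Proposition 5.1:** *Suppose Assumption F.*

*a) In a minimal exponential family with canonical statistic $S$, we have $\mathcal H=\mathcal E$ if $S^tVS$ is almost surely an affine function of $S$ for some positive semidefinite $V\ne0$. Otherwise $\mathcal H=\emptyset$.*

*b) In a location-scale family on $\mathbb R$, we have $\mathcal H=\mathcal E$ if the error law is an affine image of a normal, Pearson type IV (including Student) or inverse gamma law. Otherwise $\mathcal H=\emptyset$.*

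The laws in *b*) are stationary laws of Pearson diffusions (Forman and Sørensen, 2008). Under the assumptions of Theorem 4.1, with $s<d/4$ and all coordinates of $\eta$ allowed to depart from the model, we obtain Table 5.1.

**Table 5.1:** Minimax rates when $s<d/4$.

| Family | Rate |
|---|---|
| Poisson; binomial with at least two trials; gamma; beta; inverse Gaussian | $n^{-1/4}$ |
| Logistic or extreme value location-scale | $n^{-1/4}$ |
| Bernoulli; categorical; von Mises-Fisher | $n^{-2s/(4s+d)}$ |
| Normal or Student location-scale | $n^{-2s/(4s+d)}$ |

For Poisson responses with mean $\eta$, one finds $J(\eta)=1/(2\eta^2)$. The limit (4.1) is then $\Phi\big(t^2/(\sqrt2\max\mathcal R)-z_{1-\alpha}\big)$.

The simulations of Ducharme and Ferrigno (2012) use smooth departures and $d=1$. In that range the minimax rate is classical in every family. The advantage they observed becomes a difference in rates once the departures are rough relative to the dimension and the family is not harmonic.

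## 6. Technical details

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

### 6.1 Preliminaries

**Lemma 6.1:** *Let $D(x)=F(\cdot\mid x)-F_{\eta^\circ(x)}\in L^2(w)$, where $F$ is the true conditional cdf. Then $\mathbb ET(\Pi)=\langle\Pi(f_XD),f_XD\rangle\ge0$ and*

$$\operatorname{Var}(nT(\Pi))\le C\big(\|\Pi\|_{HS}^2+\|\Pi\|_{op}\,\mathbb E\,nT(\Pi)\big). \tag{6.1}$$

*If $F(\cdot\mid x)=F_{\eta(x)}$ with $\eta\in\Sigma$, and $a=\eta-\eta^\circ$, then for a constant $C_1$,*

$$c\,\mathbb E\big[|a(X)|^2;\ |a(X)|>C_1h^s\big]\le\mathbb ET(\Pi_h)\le C\|a\|^2. \tag{6.2}$$

*Proof.* The formula for the mean is immediate. Since $|I_i|\le1$, the kernel of the $U$-statistic has second moment at most $C\|\Pi\|_{HS}^2$. Its conditional expectation given one observation has second moment at most $C\|\Pi(f_XD)\|^2\le C\|\Pi\|_{op}\mathbb ET(\Pi)$. Hoeffding's variance formula gives (6.1).

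The right side of (6.2) follows from (2.1). For the left side, let $\Delta$ be a cube of side $h$. On $\Delta$, the function $D$ is uniformly within $Ch^s$ of a polynomial $D_0$ of degree at most $\ell$ with coefficients in $L^2(w)$. We have

$$\langle\Pi_h(f_XD_0),D_0\rangle_\Delta=\langle f_XD_0,D_0\rangle_\Delta\ge c\|D_0\|_\Delta^2.$$

Equivalence of norms on polynomials and (2.1) give

$$\|\Pi_h(f_XD)\|_\Delta\ge h^{d/2}\big(c\sup_\Delta|a|-Ch^s\big).$$

Square and sum over the cubes where $\sup_\Delta|a|>C_1h^s$, with $C_1$ large. ■

Put $K=\lceil2p\rceil$. Write $f_\eta=r_\eta^{2K+2}$ and apply the product rule and Hölder's inequality. Each derivative of $f_\eta$ of order at most $K$ is then $f_\eta^{1/2}$ times a function in $L^2(\nu)$. This function vanishes where $f_\eta=0$ and is continuous in $\eta$. It follows that $J$ is finite and continuous, because nonsingular information keeps the minimizing $b$ locally bounded.

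Fix $\eta_0$, write $f_0=f_{\eta_0}$, and set

$$Q(z)=\sum_{1\le|\mathbf j|\le K}z^{\mathbf j}\,\partial^{\mathbf j}f_{\eta_0}/\mathbf j!.$$

The derivatives in this sum span a finite-dimensional space $\mathcal V$ of functions with integral zero. We give it the Euclidean norm $|g|^2=\int g^2/f_0\,d\nu$, which is equivalent to the $L^1$ norm on $\mathcal V$. The linear part of $Q$ is injective, and

$$\|f_{\eta_0+z}-f_0-Q(z)\|_1\le C|z|^{K+1}\quad\text{for }\eta_0+z\in\mathcal C. \tag{6.3}$$

Let $B=\{|z|\le r_0\}$ contain $\mathcal C-\eta_0$. For positive measures $G$ on $B$, define

$$W(\epsilon)=\sup\Big\{\int|z|^2dG:\ \ G(B)\le1,\ \ \Big|\int Q\,dG\Big|\le\epsilon,\ \ \int|z|^pdG\le\epsilon^2\Big\}. \tag{6.4}$$

Two opposite atoms show that

$$W(\epsilon)\ge c\min(\epsilon,\epsilon^{4/p}). \tag{6.5}$$

Changing the constraints by constant factors changes $W$ by at most a constant factor, since $G$ can be rescaled. The mass of a feasible $G$ outside a fixed neighborhood of $0$ is $O(\epsilon^2)$, which is negligible by (6.5). Missing mass can be put at $0$. Thus (6.3) gives

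$$\omega_n^2\asymp W(n^{-1/2}). \tag{6.6}$$

### 6.2 Proof of Theorem 3.1: the upper rates

Write $W=W(n^{-1/2})$. By homogeneity, every positive measure $G$ on $B$ satisfies

$$\int|z|^2dG\le W\max\Big\{G(B),\ \sqrt n\,\Big|\int Q\,dG\Big|,\ n\int|z|^pdG\Big\}.$$

The vectors $(\int|z|^2dG,\,G(B),\,\int Q\,dG,\,\int|z|^pdG)$ form a convex cone. Separate it from the open convex cone $\{x_0>W\max(|x_1|,\sqrt n|x_2|,n|x_3|)\}$ and evaluate at point masses. This yields $v\in\mathcal V$ with $|v|\le\sqrt n\,W$ and

$$g(z):=|z|^2-W-\langle v,Q(z)\rangle\le nW|z|^p\quad\text{on }B. \tag{6.7}$$

Choose a function $\psi$ with $\|\psi\|_\infty\le C|v|$ such that $\int\psi g'\,d\nu=\langle v,g'\rangle$ for all $g'\in\mathcal V$. The statistic

$$U=\frac1{nW}\sum_{i=1}^n\Big(\psi(Y_i)-\int\psi f_0\,d\nu\Big)$$

has variance at most $C$ under every law.

We next choose the bandwidths. Put $t_j=r_02^{-js}$ for $0\le j\le j_n$, where $j_n=O(\log n)$ is the first index with $t_j^p\le1/n$. Put $h_j=2^{-j-j_0}$, with $j_0$ fixed so that $C_1h_j^s\le t_{j+1}$. Define

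$$M(t)=\max\Big(0,\max_{|z|\le t}g(z)\Big),\qquad\lambda_j=\frac{M(t_j)}{nWt_j^p}+n^{-1/2},\qquad\Pi=\sum_{j<j_n}\lambda_jh_j^{d/2}\,\Pi_{h_j}.$$

By (6.7), $\lambda_j\le2$. By (6.3),

$$|z|^2\le W+\int\psi\,(f_{\eta_0+z}-f_0)\,d\nu+M(|z|)+C\sqrt n\,W|z|^p.$$

The last two terms total at most $CW$ when $|z|\le t_{j_n}$. When $t_{j+1}<|z|\le t_j$, they total at most $CnW\lambda_jh_j^{d/2}|z|^2$, because $t_j^{p-2}\asymp h_j^{d/2}$. Substitute $z=a(X)$, where $a=\eta-\eta_0$, and use (6.2) with $\eta^\circ=\eta_0$. We get

$$\|a\|^2/W\le C+\mathbb EU+C\,\mathbb E\,nT(\Pi). \tag{6.8}$$

Set $\sigma_n^2=1+\sum_j\lambda_j^2$. The projections are nested and have ranks $O(h_j^{-d})$. Hence $\|\Pi\|_{op}\le C$ and

$$\|\Pi\|_{HS}^2\le C\sum_{j,j'}\lambda_j\lambda_{j'}2^{-|j-j'|d/2}\le C\sigma_n^2.$$

Reject when $\max(U,nT(\Pi))>C_\alpha\sigma_n$. Both statistics are centered under $H_0$, so (6.1) and Chebyshev's inequality give level $\alpha$ for a large constant $C_\alpha$.

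Suppose that $\|a\|^2\ge t^2\sigma_nW$ with $t$ large. By (6.8), one of the two means exceeds $ct^2\sigma_n$. The power is then at least $1-C/t^2$. Thus $\sigma_n^{1/2}\omega_n$ is an upper rate. Since $\sigma_n^2\le C\log n$, this proves the upper rate in *a*).

For *b*), we use the preparation theorem (van den Dries and Speissegger, 2002). It states that the domain of a semialgebraic function $M(g,t)$, with $t$ real, is covered by finitely many sets on each of which

$$M(g,t)=A(g)\,|t-\tau(g)|^q\,u(g,t),\qquad q\in\mathbb Q,\quad\tfrac12\le u\le2.$$

Apply it to our $M$, viewed as a function of $t$ and of the coefficients of an arbitrary polynomial $g$ of degree at most $K$. The resulting finite set $E_{k,K}$ of exponents depends only on $k$ and $K$.

Suppose $p\notin E_{k,K}$, and consider the indices $j$ for which $(g,t_j)$ lies in one of the covering sets. Only boundedly many have $|\tau|/2<t_j<2|\tau|$. On each of the two remaining ranges, $M(t_j)/(nWt_j^p)$ is within constant factors of a multiple of $t_j^{-p}$ or of $t_j^{q-p}$. These are geometric sequences with fixed ratios different from one, and every term is at most one. Their sums are therefore bounded, and $\sigma_n=O(1)$.

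It remains to take $\mathcal D=\{s:\ p\in E_{k,\lceil2p\rceil}\}$. ■

### 6.3 Proof of Theorem 3.1: the lower rate and the exponent

We prove the lower rate for any $\mathcal M$ satisfying *Assumption M* and any $\eta_0\in\mathcal R$. This includes $\mathcal M=\{\eta_0\}$.

A *shape of amplitude $\delta$* is a $C^{\ell+1}$ map $A:\mathbb R^d\to\mathbb R^k$ that vanishes outside $\mathcal S$ and whose derivatives of orders $0,\dots,\ell+1$ are bounded by $\delta$. Given shapes $A_l$ and weights $\pi_l>0$, write, with integrals over $\mathcal S$,

$$\rho^2=\sum_l\pi_l\int|A_l|^2,\qquad m=\sum_l\pi_l\int Q(A_l),\qquad\bar f=\Big(1-\sum_l\pi_l\Big)f_0+\sum_l\pi_l\int f_{\eta_0+A_l(x)}\,dx.$$

Let $\bar{\mathbb P}$ be the law of the sample when $Y$ has density $\bar f$ and is independent of $X$.

**Lemma 6.2:** *For each $n$, take a bounded number of shapes, with amplitudes $\delta_1\ge\delta_2\ge\cdots$ and weights of sum at most $2^{-d-2}$. Suppose $n\delta_1^{2p-2}\to0$. For large $n$ there is a random map $a$, with $\eta_0+a\in\Sigma$, such that*

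$$\|\mathbb E_a\mathbb P_{\eta_0+a}-\bar{\mathbb P}\|_1\le\Big[\exp\Big\{C\Big(n\sum_l\pi_l\delta_l^p\Big)^2\Big\}-1\Big]^{1/2}+o(1), \tag{6.9}$$

$$\|\bar{\mathbb P}-\mathbb P_{\eta_0}\|_1\le4\sqrt n\,|m|+o(1). \tag{6.10}$$

*If also $n\rho^2/\log n\to\infty$ and $|m|=o(\rho)$, then $\operatorname{dist}(\eta_0+a,\mathcal M)\ge\rho(1-o_P(1))$.*

*Proof. Construction.* We use a multiscale version of the hard-core process of Matérn (1986). Let $h_l=C_2\delta_l^{1/s}$. Take independent Poisson processes on $\mathbb R^d$ with intensities $\mu_l$, and attach the cube $y+h_l\mathcal S$ to each point $y$ of type $l$. Keep a point of type $l$ if its cube meets the cube of no other point of type $l'\le l$. The kept cubes are disjoint. Set $a(x)=A_l((x-y)/h_l)$ on each of them, and $a=0$ elsewhere. For $C_2$ and $n$ large, $\eta_0+a\in\Sigma$.

A point of type $l$ is kept with probability

$$q_l=\exp\Big\{-\sum_{l'\le l}\mu_{l'}(h_l+h_{l'})^d\Big\}.$$

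This exceeds $1/2$ when $\mu_{l'}h_{l'}^d\le2\pi_{l'}$ for all $l'\le l$. The intermediate value theorem therefore lets us choose successively $\mu_lh_l^d\in[\pi_l,2\pi_l]$ with $\mu_lq_lh_l^d=\pi_l$. By Mecke's formula, at every $x$,

$$\mathbb Ef_{\eta_0+a(x)}=\bar f,\qquad\mathbb EQ(a(x))=m,\qquad\mathbb E|a(x)|^2=\rho^2.$$

The value $a(x)$ depends on points of type $l$ only within sup-distance $2h_l$ of $x$. Note also that $nh_1^d\delta_1^2\to0$ and $n\delta_1^{K+1}\to0$.

*Covariances.* Put $R_x=Q(a(x))-m$. For this step and the next, use the inner product $\int gg'/\bar f\,d\nu$ on $\mathcal V$. Since $\bar f\ge f_0/2$, its norm is at most $\sqrt2$ times the original one.

Reveal the Poisson processes in the order $l=1,2,\dots$, and let $R_{x,l}$ be the martingale increments of $R_x$. Changing the points of type $l$ leaves the kept cubes of earlier types unchanged, so it changes $R_x$ by at most $C\delta_l$. The probability that some point of type $l$ lies within $2h_l$ of $x$ is at most $C\pi_l$. Hence $\mathbb E|R_{x,l}|^2\le C\pi_l\delta_l^2$.

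When $|x-x'|_\infty>4h_l$, the increments $R_{x,l}$ and $R_{x',l}$ are independent and centered given the earlier types. Thus $\Gamma(x,x')=\mathbb E(R_x\otimes R_{x'})$ satisfies

$$\iint\|\Gamma\|_{HS}^2\,dx\,dx'\le C\sum_l\pi_l^2\delta_l^4h_l^d\le C\Big(\sum_l\pi_l\delta_l^p\Big)^2. \tag{6.11}$$

*Distances.* By (6.3), $f_{\eta_0+a(x)}$ is within $C\delta_1^{K+1}$ of $\bar f+R_x$ in $L^1$. Therefore $\mathbb E_a\mathbb P_{\eta_0+a}$ is within $(1+C\delta_1^{K+1})^n-1=o(1)$ of the signed measure $\Lambda\bar{\mathbb P}$, where

$$\Lambda=\mathbb E_a\prod_i\big(1+R_{X_i}(Y_i)/\bar f(Y_i)\big).$$

Let $R'$ be an independent copy of $R$, and put $S=\int\langle R_x,R'_x\rangle f_X\,dx$. Under $\bar{\mathbb P}$, $\Lambda$ has mean one and second moment $\mathbb E(1+S)^n\le\mathbb Ee^{nS}$.

Split $S$ into integrals $S_\Delta$ over a grid of side $5h_1$. These are centered, satisfy $n|S_\Delta|=o(1)$ uniformly, and fall into $2^d$ classes of independent variables. Hölder's inequality and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give

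$$\mathbb Ee^{nS}\le\exp\Big\{2^dn^2\sum_\Delta\mathbb ES_\Delta^2\Big\}\le\exp\Big\{Cn^2\iint\|\Gamma\|_{HS}^2\Big\}.$$

With (6.11), this proves (6.9).

Next write $\bar f=f_0+m+r$, where $\|r\|_1=o(1/n)$. Pointwise,

$$(\bar f^{1/2}-f_0^{1/2})^2\le\min\{(m+r)^2/f_0,\ |m+r|\}\le4m^2/f_0+2|r|.$$

Tensorizing the Hellinger distance gives (6.10).

*Separation.* Finite-range dependence gives $\operatorname{Var}\|a\|^2\le Ch_1^d\delta_1^2\rho^2=o(\rho^4)$. Since the linear part of $Q$ is injective, $|\mathbb Ea(x)|\le C(|m|+\rho^2)=o(\rho)$.

For a fixed map $u$ with $\|u\|=1$, apply Hoeffding's inequality in each class of the same grid. This gives

$$\mathbb P\big(|\langle a-\mathbb Ea,u\rangle|>t\big)\le C\exp\{-ct^2/(h_1^d\delta_1^2)\}\le Ce^{-nt^2}.$$

The set $\mathcal M$ has a $1/n$-net of polynomial size. Hence $|\langle a,u\rangle|=o_P(\rho)$ simultaneously for the directions $u$ of all nonzero $\eta_\theta-\eta_0$ in this net. The inequality $\|a-tu\|^2\ge\|a\|^2-\langle a,u\rangle^2$, valid for every real $t$, finishes the proof. ■

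We must now turn atoms into shapes without changing $\int Q\,dG$ too much. Multiplying an atom by a bump function does not work, because it multiplies moments of different orders by different constants. Instead we let the bump follow the curve traced by the atom as $\epsilon\to0$.

Call a set or function *definable* if it is given by a first-order formula over the reals using $+$, $\times$, $<$ and $x\mapsto x^p$ on $x>0$. This structure is o-minimal, with field of exponents $\mathbb Q(p)$ (Miller, 1994). We use two consequences (see also van den Dries, 1998).

- A definable family of nonempty sets has a definable selection.
- For each $j$, a definable function $\varphi$ on $(0,1)$ is of class $C^j$ on some interval $(0,\epsilon_j)$. Either it vanishes near $0$, or $\varphi(\epsilon)\sim c\epsilon^e$ with $c\ne0$ and $e\in\mathbb Q(p)$.

In the last case, applying the same fact to the derivatives and integrating over $[\epsilon,2\epsilon]$ gives $\varphi^{(j)}(\epsilon)=O(\epsilon^{e-j})$.

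**Lemma 6.3:** *Let $\pi(\epsilon)>0$ and $z(\epsilon)\ne0$ be definable, with $z(\epsilon)\to0$. For small $\epsilon$ there are a fixed number of shapes $A_l$ of amplitude $O(|z(\epsilon)|)$, with $\int|A_l|^2\asymp|z(\epsilon)|^2$, and weights $\pi_l\asymp\pi(\epsilon)$, such that*

$$\sum_l\pi_l\int Q(A_l)=\int_{1/2}^1\pi(\epsilon\tau)\,Q(z(\epsilon\tau))\,d\tau. \tag{6.12}$$

*Proof.* Set $z(0)=0$. The coordinates of $Q\circ z$ span a finite-dimensional space of definable germs tending to zero. Gaussian elimination gives a basis $\varphi_1,\dots,\varphi_N$ with $\varphi_i(\epsilon)\sim\epsilon^{e_i}$ and $0<e_1<\dots<e_N$. Uniformly on $[0,1]$,

$$\Psi_\epsilon(\tau):=\big(\varphi_i(\epsilon\tau)/\epsilon^{e_i}\big)_i\longrightarrow\Psi_0(\tau):=(\tau^{e_i})_i.$$

If $\pi(\epsilon)\sim c\epsilon^{e_0}$, then

$$y_\epsilon:=\int_{1/2}^1\frac{\pi(\epsilon\tau)}{\pi(\epsilon)}\Psi_\epsilon(\tau)\,d\tau\longrightarrow y_0:=\int_{1/2}^1\tau^{e_0}\Psi_0(\tau)\,d\tau.$$

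Distinct powers are linearly independent on $[1/2,1]$. So every nonzero linear form that is nonnegative on $\Psi_0((0,1])$ is positive at $y_0$. Thus $y_0$ is interior to the convex cone generated by this curve. It is therefore a combination, with strictly positive coefficients, of finitely many vectors $\Psi_0(\tau_l)$ that span $\mathbb R^N$. This property persists, with nearby coefficients, under small changes of these vectors and of $y_0$.

Let $\chi(x)=\prod_ix_i(1-x_i)$. Put $\zeta_l=\tau_l\exp(-\sigma/\chi)$ in the interior of $\mathcal S$, and $\zeta_l=0$ elsewhere. Fix $\sigma>0$ so small that $\int\Psi_0(\zeta_l)$ is close to $\Psi_0(\tau_l)$. For small $\epsilon$ we then have

$$y_\epsilon=\sum_lc_l(\epsilon)\int\Psi_\epsilon(\zeta_l),\qquad c_l(\epsilon)\asymp1.$$

This is (6.12) with $A_l=z(\epsilon\zeta_l)$ and $\pi_l=c_l(\epsilon)\pi(\epsilon)$.

Finally, $|z(\epsilon)|\asymp\epsilon^e$ with $e>0$. By the chain rule, a derivative of $A_l$ of order $j\le\ell+1$ is bounded by $C(\epsilon\zeta_l)^e\chi^{-2j}$. This is $O(\epsilon^e)$ and tends to zero at the boundary of $\mathcal S$. Also $\int|A_l|^2\asymp\epsilon^{2e}$. ■

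*Proof of c) and of the lower rate.* By Carathéodory's theorem and compactness, the supremum (6.4) is attained by a measure with a bounded number of atoms. Hence $W$ is definable, and (6.6) gives the power law in *c*). The order of $W$ is unchanged when the norm on $\mathcal V$ is changed, which gives the rest of *c*).

Let $\kappa>0$ be small. If $p\le4$, take two shapes $\pm\delta A$ with equal constant weights, where $A\ne0$ is fixed and $\delta=\kappa n^{-1/p}$. Then $|m|\le C\delta^2\le C\kappa^2n^{-1/2}$. Lemma 6.2 shows that $n^{-1/p}$ is a lower rate, and $\omega_n\le n^{-1/p}$ by Jensen's inequality.

Let $p>4$. Select optimal atoms $z_i(\epsilon)$ and masses $\pi_i(\epsilon)$ definably, and put $\delta_*=\epsilon^{1/(p-2)}$. The atoms with $|z_i|>\delta_*$ satisfy

$$\sum\pi_i|z_i|^2\le\delta_*^{2-p}\epsilon^2=\epsilon.$$

Replace each of them by the atom $\delta_*z_i/|z_i|$ with mass $\pi_i|z_i|/\delta_*$. This preserves $\int z\,dG$, so it changes $\int Q\,dG$ by $O(\epsilon)$. It does not increase the $p$-th moment, and it decreases the second moment by at most $\epsilon$. The new masses total at most $\epsilon/\delta_*^2\le1$.

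Now add two opposite atoms of length $\sqrt\epsilon\le\delta_*$, each of mass $1/2$. The resulting definable family satisfies $|z_i|\le\delta_*$ and

$$\sum\pi_i\le3,\qquad\Big|\sum\pi_iQ(z_i)\Big|\le C\epsilon,\qquad\sum\pi_i|z_i|^p\le2\epsilon^2,\qquad\sum\pi_i|z_i|^2\ge W(\epsilon).$$

Discard the atoms whose mass or position vanishes near $\epsilon=0$. Apply Lemma 6.3 to each remaining atom, and multiply all weights by a small fixed constant. Summing (6.12) over the atoms, we obtain shapes with

$$\delta_1\le C\delta_*,\qquad|m|\le C\epsilon,\qquad\sum\pi_l\delta_l^p\le C\epsilon^2,\qquad\rho^2\ge cW(\epsilon)\ge c\epsilon.$$

Take $\epsilon=\kappa n^{-1/2}$. Then $n\delta_*^{2p-2}=\kappa^2\delta_*^2\to0$, so all the conditions of Lemma 6.2 hold. Rescaling $G$ shows that $W(\epsilon)\ge\kappa^2W(n^{-1/2})$. We conclude that

$$\limsup_n\beta_n(c\kappa\omega_n)\le\alpha+C\kappa,$$

with constants free of $\kappa$. ■

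### 6.4 Proofs of Theorems 3.2 and 3.3

**Lemma 6.4:** *Let $\mathcal R\subset\mathcal C$ be compact, with $J_*=\min_{\mathcal R}J>0$, and let $\epsilon>0$. There are $r>0$ and a bounded measurable function $\psi_\eta(y)$, $\eta\in\mathcal R$, such that $u_\eta(z)=\int\psi_\eta f_{\eta+z}\,d\nu$ satisfies*

$$u_\eta(z)\ge|z|^2\ \text{ for }|z|\le r,\qquad|u_\eta(z)|\le C|z|^2\ \text{ for }\eta+z\in\mathcal C,$$

*and $c\le\int\psi_\eta^2f_\eta\,d\nu\le(1+\epsilon)/J_*$.*

*Proof.* Fix $\eta\in\mathcal R$. Let $g=\frac12\operatorname{tr}(V\nabla^2f_\eta)+b\cdot\nabla f_\eta$ attain (3.1), and put $\psi=g/(J(\eta)f_\eta)$. Since $g$ is the element of least norm in a convex set,

$$\int\psi f_\eta=0,\qquad\int\psi\nabla f_\eta=0,\qquad\int\psi\nabla^2f_\eta\succeq2I,\qquad\int\psi^2f_\eta=1/J(\eta).$$

Truncating $\psi$ at a high level changes these integrals arbitrarily little. The functions $f_\eta,\partial_1f_\eta,\dots,\partial_kf_\eta$ are linearly independent, so they have a dual system of bounded functions. At every parameter near $\eta$, subtracting a small combination of these restores the first two equalities. Multiplying by a constant slightly above one then makes the third relation uniformly strict.

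Cover $\mathcal R$ by finitely many such neighborhoods and apply Taylor's formula. The lower bound on $\int\psi_\eta^2f_\eta$ follows from the third relation and the Cauchy-Schwarz inequality. ■

*Proof of Theorem 3.2.* The two bounds follow from (6.5), (6.6) and Jensen's inequality. If $\eta_0\notin\mathcal H$, Lemma 6.4 gives $|z|^2\le u_{\eta_0}(z)+C|z|^p$ whenever $\eta_0+z\in\mathcal C$. Hence $\omega_n^2\le Cn^{-1/2}$.

Let $\eta_0$ be interior to $\mathcal H$. We claim that, for small $\delta$, $f_0$ lies in the $L^1$-closed convex hull of $\{f_\eta:|\eta-\eta_0|=\delta\}$. Taking $\delta=n^{-1/p}$ then finishes the proof.

If the claim fails, there is a bounded $\psi$ such that $u(\eta)=\int\psi f_\eta\,d\nu$ is larger at $\eta_0$ than anywhere on this sphere. For small $\kappa>0$, the function $u(\eta)+\kappa|\eta-\eta_0|^2$ then has a local maximum inside the sphere. At that point $|\nabla u|\le2\kappa\delta$ and $\nabla^2u\preceq-2\kappa I$. The point is harmonic, so

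$$0=\tfrac12\operatorname{tr}(V\nabla^2u)+b\cdot\nabla u\le\kappa(2|b|\delta-1).$$

Since $b$ is locally bounded, this is impossible for small $\delta$. ■

*Proof of Theorem 3.3.* Write $Z=(u,v)$. First give mass $1/4$ to each of $(\pm\delta,0)$, mass $\delta^{2-2\gamma}/4$ to each of $(0,\pm\delta^\gamma)$, and the rest to $0$. Then $\mathbb Ef_Z=f_0$, $\mathbb E|Z|^2=\delta^2$ and $\mathbb E|Z|^p\le\delta^{2+\gamma(p-2)}$. Thus $\omega_n\ge n^{-2s/(4s+\gamma d)}$ for large $n$. Next, the choice $Z=\pm(\delta,\delta)$ gives $\omega_n\ge c\min(n^{-1/(4i+4)},n^{-1/p})$.

Conversely, let $Z$ be feasible and put $\rho^2=\mathbb E|Z|^2$, so that $\rho\le n^{-1/p}$. It suffices to consider $\rho^{2i+2}\ge C_3n^{-1/2}$ with $C_3$ large. The third probability in (3.2) forces $\mathbb Eu^2\ge\rho^2/3$. The fourth then forces

$$\mathbb E|Z|^{2j+2}\ge\mathbb Ev^{2j+2}\ge c\rho^{2i+2}.$$

If $2j+2\ge p$, this contradicts $\mathbb E|Z|^p\le1/n$ for large $n$. Otherwise, Hölder's inequality gives $\mathbb E|Z|^{2j+2}\le\rho^2(n\rho^2)^{-2j/(p-2)}$. Comparing the two bounds yields $n\rho^{2+\gamma(p-2)}\le C$. ■

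### 6.5 Proofs of Theorems 4.1 and 4.2

For the upper bounds, compute $\eta^\circ=\eta_{\hat\theta}$ from $\lceil n/\log n\rceil$ observations and condition on them. The statistics use the remaining $N\sim n$ observations. Put $a=\eta-\eta^\circ$. Under $H_0$, $\|a\|^2=O_P(\log n/n)$ uniformly. Under an alternative, $\|a\|\ge\operatorname{dist}(\eta,\mathcal M)$.

*Proof of Theorem 4.1 a).* Take $h\asymp n^{-2/(4s+d)}$. By Lemma 6.1, the mean of $T(\Pi_h)$ lies between $c(\|a\|^2-C_1^2h^{2s})$ and $C\|a\|^2$. Its variance is at most $C(h^{4s}+\mathbb ET(\Pi_h)/n)$. Rejecting above a large multiple of $h^{2s}$ gives the upper rate $h^s\asymp n^{-1/p}$. The lower rate was proved in Subsection 6.3, and Theorem 3.2 gives the last assertion. ■

*Proof of Theorem 4.1 b).* Take $\alpha'<\alpha$ and the function of Lemma 6.4, and put $\psi_i=\psi_{\eta^\circ(X_i)}(Y_i)$. Let $T$ be (2.2) with piecewise constants and $h\asymp n^{-1/d}$. Reject if

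$$\sum_i\psi_i>z_{1-\alpha'}\Big(\sum_i\psi_i^2\Big)^{1/2}\qquad\text{or}\qquad T>1/\log n. \tag{6.13}$$

Lemma 6.1 applies with $\min(s,1)$ in place of $s$, and $\operatorname{Var}T=O(1/n)$. The second event in (6.13) therefore has vanishing probability under $H_0$. Its probability tends uniformly to one when $\|a\|^2\ge C_4/\log n$, for a large constant $C_4$.

When $\|a\|^2<C_4/\log n$, equicontinuity gives $\sup|a|\to0$ uniformly. The bounded variables $\psi_i$ then have mean between $\|a\|^2$ and $C\|a\|^2$. Their variance lies between $c-o(1)$ and $(1+\epsilon)/J_*+o(1)$. By the Berry-Esseen theorem, the test has asymptotic level $\alpha'$, and its power at distance $tn^{-1/4}$ is uniformly at least

$$\Phi\big(t^2\sqrt{J_*/(1+\epsilon)}-z_{1-\alpha'}\big)-o(1).$$

Letting $\epsilon\to0$ and $\alpha'\to\alpha$ proves one inequality in (4.1).

For a fixed conditional *cdf* outside the model, the functions $f_XD$ form a compact set as $\eta^\circ$ runs over $\mathcal M$, and this set excludes zero. The projections converge to the identity uniformly on it. Thus $\mathbb ET$ stays bounded away from zero and the test is consistent.

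For the other inequality, let $\eta_0$ minimize $J$ on $\mathcal R$. Let $V,b$ attain (3.1) at $\eta_0$, and put $g=\frac12\operatorname{tr}(V\nabla^2f_{\eta_0})+b\cdot\nabla f_{\eta_0}$. With a fixed smooth $\zeta\ne0$ supported in $\mathcal S$, take the shapes

$$A_\xi=\delta\zeta V^{1/2}\xi+\delta^2\zeta^2b,\qquad\xi\in\{-1,1\}^k,$$

with equal small constant weights. Then $\rho\asymp\delta$ and $m=\rho^2g+O(\delta^3)$. Choose $\delta$ so that $\rho\sim t'n^{-1/4}$, where $t'>t$.

Since $p>4$, we have $n\delta^p\to0$. By Lemma 6.2, the random alternative is at distance at least $tn^{-1/4}$ from $\mathcal M$ with probability tending to one, and its mixture law is within $o(1)$ of $\bar{\mathbb P}$. By (6.3), $\bar{\mathbb P}$ is within $o(1)$ of $\Lambda_0\mathbb P_{\eta_0}$, where

$$\Lambda_0=\prod_i\big(1+m(Y_i)/f_0(Y_i)\big).$$

Here $\sqrt n\,m\to t'^2g$ in the finite-dimensional space $\mathcal V$. Put $\tau=t'^2\sqrt{J_*}$. Under $\mathbb P_{\eta_0}$, expanding the logarithm shows that $\Lambda_0$ converges in law to $\exp(\tau\mathcal N-\tau^2/2)$, with $\mathcal N$ standard normal. Its second moment $(1+|m|^2)^n$ is bounded.

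Set $\lambda=\exp(\tau z_{1-\alpha}-\tau^2/2)$. Every test $\phi$ of level $\alpha$ satisfies

$$\mathbb E_{\eta_0}(\phi\Lambda_0)\le\lambda\alpha+\mathbb E_{\eta_0}(\Lambda_0-\lambda)_+\longrightarrow\Phi(\tau-z_{1-\alpha}).$$

Letting $t'\downarrow t$ completes the proof. ■

*Proof of Theorem 4.2.* Apply Lemma 6.2 to two shapes $\pm\delta A$ with equal constant weights and $\delta=\kappa n^{-1/p}$. Then $\rho\asymp\delta$ and $|m|=O(\delta^2)$. A shape-free test has asymptotic level $\alpha$ under $\bar{\mathbb P}$. By (6.9), its average power is at most $\alpha+C\kappa^p+o(1)$. ■

### 6.6 Proof of Proposition 5.1

*a)* By the chain rule, harmonicity is unchanged by a smooth change of parameter, so we may use the canonical one. Let $\mu$ and $\Omega$ be the mean and covariance matrix of $S$. The equation defining a harmonic point is

$$(S-\mu)^tV(S-\mu)+2b\cdot(S-\mu)=\operatorname{tr}(V\Omega)\quad\text{almost surely}.$$

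It implies that $S^tVS$ is affine in $S$. Conversely, an affine relation can be centered at any $\mu$, and taking expectations identifies its constant as $\operatorname{tr}(V\Omega)$.

For Table 5.1, a real $S$ with at least three values admits no such relation. For the statistics $(y,\log y)$, $(\log y,\log(1-y))$ and $(y,1/y)$, the two ends of the support force $V_{11}=V_{22}=0$, hence $V=0$. The remaining exponential families satisfy $S_1^2=S_1$, $|S|^2=1$ or $S_1^2=S_2$.

*b)* By equivariance it suffices to consider location $0$ and scale $1$, with error density $f$. Put $q(y)=V_{11}+2V_{12}y+V_{22}y^2$, a nonnegative and nonzero polynomial, and $l(y)=b_1+b_2y$. Integration against test functions shows that harmonicity means $(qf)''=2(lf)'$ in the sense of distributions. Equivalently, $(qf)'=2lf+c_0$ for some constant $c_0$.

Test this equation against $R^{-1}\chi(y/R)$, where $\chi$ is smooth, supported in $[1,2]$ and has integral one. We get $|c_0|\le C\int_R^{2R}f\to0$ as $R\to\infty$. Thus $(qf)'=2lf$.

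After an affine change of variable, $q$ is a positive multiple of $1$, $1+y^2$ or $y^2$. In the first case the integrable solutions are normal. In the second they are proportional to $(1+y^2)^{-r}\exp(\kappa\arctan y)$, the Pearson type IV densities. In the third, $f$ is a multiple of $|y|^{-r}e^{-\kappa/y}$ on each half-line. Integrability then requires $r>1$ and confines $f$ to the half-line where $\kappa/y>0$, which gives an inverse gamma law.

Conversely, each of these densities solves the corresponding equation. ■

## References

Alcalá, J.T., Cristóbal, J.A., González-Manteiga, W. (1999): Goodness-of-fit test for linear models based on local polynomials. *Statistics and Probability Letters*, **42**, 39-46.

Aronow, P.M., Lopatto, P. (2026): Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Baraud, Y. (2002): Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, **8**, 577-606.

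Chen, J. (1995): Optimal rate of convergence for finite mixture models. *Annals of Statistics*, **23**, 221-233.

Chesher, A. (1984): Testing for neglected heterogeneity. *Econometrica*, **52**, 865-872.

Cox, D.R. (1983): Some remarks on overdispersion. *Biometrika*, **70**, 269-274.

Ducharme, G.R., Ferrigno, S. (2012): An omnibus test of goodness-of-fit for conditional distributions with applications to regression models. *Journal of Statistical Planning and Inference*, **142**, 2748-2761.

Forman, J.L., Sørensen, M. (2008): The Pearson diffusions: a class of statistically tractable diffusion processes. *Scandinavian Journal of Statistics*, **35**, 438-465.

Green, A., Balakrishnan, S., Tibshirani, R.J. (2021): Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529.

Guerre, E., Lavergne, P. (2002): Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory*, **18**, 1139-1171.

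Ho, N., Nguyen, X. (2016): Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics*, **44**, 2726-2755.

Ingster, Yu.I., Suslina, I.A. (2003): *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999): On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113**, 221-253.

Matérn, B. (1986): *Spatial Variation*, second edition. Springer, Berlin.

Miller, C. (1994): Expansions of the real field with power functions. *Annals of Pure and Applied Logic*, **68**, 79-94.

Shen, Y., Gao, C., Witten, D., Han, F. (2020): Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, **48**, 3589-3618.

van den Dries, L. (1998): *Tame Topology and O-minimal Structures*. Cambridge University Press.

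van den Dries, L., Speissegger, P. (2002): O-minimal preparation theorems. In *Model Theory and Applications*, Quaderni di Matematica, **11**, 87-116.

Van Keilegom, I., González-Manteiga, W., Sánchez Sellero, C. (2008): Goodness-of-fit tests in parametric regression based on the estimation of the error distribution. *Test*, **17**, 401-415.

White, H. (1982): Maximum likelihood estimation of misspecified models. *Econometrica*, **50**, 1-25.
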